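\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\sigmav}{\boldsymbol{\sigma}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\AIF}{\mathrm{AIF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\di}{\,\mathrm{d}}

\title{On the Adversarial Robustness of Minimax Bias Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much adversarial robustness must be given up for the best possible protection against outliers. Bayraktar and Lai characterized the tradeoff between the adversarial influence function (AIF) and the gross-error sensitivity of monotone $M$-estimators. Along their optimal curve, the AIF diverges as the sensitivity of the location estimate approaches that of the median. We show that this divergence comes from the restriction to $M$-estimators. For symmetric log-concave location models and each bound on the adversarial error, we find an estimator that has the smallest maximum bias at all contamination levels simultaneously. In particular, Huber's minimax bias curve is attained by an estimator whose worst error under $\ell_p$ attacks of any size is at most $2^{1/p}$ times that of the mean, and this factor is optimal. For joint location-scale estimation, we show that the optimal tradeoff over all estimators is obtained by bounding the influence function on one side only. Finally, in the Gaussian location-scale model of any dimension, every estimator can be brought within a constant factor of the optimal AIF for $\ell_2$ attacks without any increase in its maximum bias.
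\end{abstract}

\section{Introduction}

Classic robust statistics protects an estimator against a small fraction of arbitrary outliers \cite{Hampel,Huber}. One of its first results is Huber's minimax bias theorem: in a symmetric unimodal location model, the median has the smallest maximum bias at every contamination level \cite{Huber}. Adversarial environments pose a different threat, in which an attacker sees the data and moves every point by a small amount. Against this attacker the mean is the best location estimator, while the median is fragile. It is natural to ask: 1) Does optimal protection against outliers force fragility against such an attacker? 2) If not, what is its exact price? 3) Which estimators pay no more than this price?

Lai and Bayraktar \cite{LB} introduced the adversarial influence function (AIF), the rate at which an attacker with an $\ell_p$ budget can move an estimate. Bayraktar and Lai \cite{BL} extended it to several parameters. For joint location-scale estimation, they minimized the AIF over monotone $M$-estimators subject to a bound on the influence function (IF). Within that class the answer to the first question is yes: the optimal AIF tends to infinity as the bound on the location component approaches the value for the median.

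Later work has taken two main directions. The first gives minimax rates under Wasserstein perturbations \cite{CD,ZJS}, or under such perturbations together with outliers \cite{NGS,PP}. The results that allow outliers are optimal up to constant factors. They do not decide the questions above, since a trimmed mean is already within a constant factor of the median for small contamination levels. The second direction gives exact bounds of Cram\'er--Rao type for the sensitivity to infinitesimal perturbations \cite{GJS}, and its exact tradeoff with the variance \cite{JYGS}. To our knowledge, no estimator with the minimax bias and a finite AIF was known.

In this paper, we remove the restriction to $M$-estimators. Our lower bounds hold for all estimators, and our adversarial guarantees hold for attacks of every size.

Firstly, we solve the location problem for symmetric log-concave noise. For each bound on the adversarial error, one estimator minimizes the maximum bias at all contamination levels, and we compute its bias curve (Theorem~\ref{thm:loc}). This curve equals that of the median exactly when the bound is at least $2^{1/p}$ times the one attained by the mean. At the threshold there is a simple optimal estimator. With $Z$ denoting the noise, it is the middle one of the three numbers
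\begin{equation}\label{eq:three}
\text{median},\qquad (\text{mean of the lower half})+\E|Z|,\qquad (\text{mean of the upper half})-\E|Z|.
\end{equation}
Two of these resist small perturbations, two resist outliers that push upward, and two resist outliers that push downward. The middle one therefore resists all three threats.

Secondly, we treat joint location-scale estimation. The optimal tradeoff over all estimators is the value of a variational problem in which the constraint $|\psi|\le\xi$ on the influence function is replaced by $\psi\le\xi$ (Theorem~\ref{thm:ls}). This is exact for every linear function of the parameters, and for the joint estimate when both errors are measured in the $\ell_1$ norm. The value remains finite at the sensitivities of the median and of the median absolute deviation.

Thirdly, for Gaussian data of any dimension with unknown location and scale, we modify an arbitrary estimator so that its AIF for $p\ge2$ is within an absolute constant factor of the optimum. Its Euclidean maximum bias does not increase at any contamination level (Theorem~\ref{thm:gauss}).

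As in \cite{BL}, outliers and perturbations are two separate requirements on one estimator, and outliers follow Huber's contamination model. Both points matter: the improvement uses the fact that contamination can only add mass, and we do not claim it against an attacker who uses both threats at once.

Several of our tools are borrowed. Two-point lower bounds for the bias go back to \cite{Huber,DL,HS}, and He and Simpson \cite{HS} showed that locally linear estimators can be far from minimax bias in high dimension. That nonlinear rules help on a union of convex sets is known in Gaussian estimation \cite{CL,JN}. Ruckdeschel \cite{Ruck} studied one-sided bounds on influence functions, for a one-sided notion of bias. The functionals in \eqref{eq:LU} are the risk measures of \cite{Krok} applied to residual quantiles. The construction in Section~\ref{sec:gauss} resembles that of \cite{MY}, where the aim is efficiency.

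Section~\ref{sec:model} sets up the problem. Section~\ref{sec:loc} treats location estimation, and Section~\ref{sec:ls} treats joint location-scale estimation. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:con} concludes. The proofs for Section~\ref{sec:ls} are in the appendices.

\section{Model}\label{sec:model}

In this section, we define the two robustness measures and recall what they give for $M$-estimators.

\subsection{Problem Formulation}

The columns of the $m\times N$ data matrix $\Xv$ are i.i.d.\ with distribution $F_{\thetav}$, the law of $\muv+sZ$, where $Z$ has a known distribution $F_0$. In the \emph{location model}, $s=1$ and $\thetav=\muv$. In the \emph{location-scale model}, $\thetav=(\muv,s)$ with $s>0$. An estimator is any map $\tv$ from probability distributions on $\R^m$ to $\R^q$, where $q$ is the dimension of $\thetav$. On data it is evaluated at the empirical distribution $F_{\Xv}$. We assume neither smoothness nor equivariance.

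Fix $1\le p<\infty$, and let $p'=p/(p-1)$. The attacker of \cite{BL} causes the change
\begin{equation}\label{eq:f}
f(\tv,\Xv,p,\delta)=\sup\Big\{\|\tv(F_{\Xv+\Delta\Xv})-\tv(F_{\Xv})\|_1:\ \tfrac{1}{mN}\|\Delta\Xv\|_p^p\le\delta^p\Big\},
\end{equation}
where the matrix norm is entry-wise. The population form of this budget is the transport distance
\[
W_p(F,G)=\inf\Big\{\big(\tfrac1m\E\|X-Y\|_p^p\big)^{1/p}:\ X\sim F,\ Y\sim G\Big\}.
\]
For $m=1$, it equals $\|F^{-1}-G^{-1}\|_p$, the distance between the quantile functions in $L_p(0,1)$. We define
\begin{align}
\AIF(\tv,p)&=\limsup_{\delta\downarrow0}\ \sup_{\thetav}\ \sup_{W_p(G,F_{\thetav})\le s\delta}\frac{\|\tv(G)-\thetav\|_1}{s\delta},\label{eq:AIF}\\
\AIF^*(\tv,p)&=\inf\big\{A:\ \|\tv(G)-\thetav\|_1\le A\,W_p(G,F_{\thetav})\text{ for all }\thetav,G\big\}.\label{eq:AIFstar}
\end{align}
The first quantity concerns small attacks and the second concerns all attacks, so $\AIF\le\AIF^*$. Shifting every coordinate of the data by the same amount shows that $\AIF\ge m$ for every estimator. In the location model, the mean attains this value.

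In \cite{BL}, the limit $\delta\downarrow0$ is taken before $N\to\infty$. For a smooth $M$-estimator, the perturbations $Z+\delta h(Z)$ show that \eqref{eq:AIF} is at least the value obtained there. We return to the order of limits in Section~\ref{sec:sample}.

\subsection{Maximum Bias and $M$-Estimators}\label{sec:bias}

Given a norm on $\R^q$, the maximum bias and the contamination sensitivity are
\[
B(\tv,\epsilon)=\sup_{\thetav}\sup_H\frac{\|\tv((1-\epsilon)F_{\thetav}+\epsilon H)-\thetav\|}{s},\qquad
\gamma(\tv)=\limsup_{\epsilon\downarrow0}\frac{B(\tv,\epsilon)}{\epsilon},
\]
where $H$ ranges over all distributions. Taking $H$ to be a point mass shows that $\gamma(\tv)$ bounds the norm of the IF whenever the IF exists. Hence $\gamma(\tv)\le\xi$ implies the corresponding constraint on the gross-error sensitivity. We use the same definitions, with the absolute value as the norm, for a real-valued estimator of a linear function $\uv^T\thetav$.

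Let $m=1$, and let $F_0$ have a symmetric unimodal density $f_0$. For $\epsilon<1/2$, the maximum bias of the median is
\begin{equation}\label{eq:b}
b(\epsilon)=F_0^{-1}\Big(\frac{1}{2(1-\epsilon)}\Big).
\end{equation}
No location estimator does better \cite{Huber}. Indeed, with $b=b(\epsilon)$, the function $(1-\epsilon)\max\{f_0(x-b),f_0(x+b)\}$ is a probability density, and it is a contamination of the models centered at $b$ and at $-b$. The sensitivity of the median is $1/(2f_0(0))$.

In the location-scale model, Fisher consistency requires the influence function $\psi$ of an $M$-estimator of $\uv^T\thetav$ to satisfy
\begin{equation}\label{eq:mom}
\E\psi(Z)=0,\qquad \E\psi'(Z)=u_1,\qquad \E Z\psi'(Z)=u_2.
\end{equation}
For $p=2$, the AIF of this estimate as computed in \cite{BL} is $(\E\psi'(Z)^2)^{1/2}$. For the location component $\uv=(1,0)^T$, it is shown there that the best odd monotone $\psi$ with $|\psi|\le\xi$ has the form
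\begin{equation}\label{eq:BL}
\psi'(z)=\Big[\nu-\frac{\vartheta}{f_0(z)}\Big]^+.
\end{equation}
Suppose $f_0$ is absolutely continuous with $f_0'<0$ a.e.\ on $(0,\infty)$. Then the AIF of \eqref{eq:BL} diverges as $\xi\downarrow1/(2f_0(0))$. Otherwise the Arzel\`a--Ascoli theorem would give a continuous $\psi$ with $|\psi|\le1/(2f_0(0))$ and $-\int\psi f_0'=1$. Since $\int|f_0'|=2f_0(0)$, these conditions force $\psi$ to be a multiple of the sign function, a contradiction.

\section{Location Estimation}\label{sec:loc}

In this section, we consider the location model with a density $f_0$ that is symmetric, log-concave and positive on $\R$. We write $Q=F_0^{-1}$. Recall that the distribution function $F_0$ is then log-concave too.

\subsection{Population Case}

Let $m=1$. Contamination at level $\epsilon$ can raise the $v$-quantile by at most
\[
d_\epsilon(v)=Q\Big(\frac{v}{1-\epsilon}\Big)-Q(v)\quad\text{for }v<1-\epsilon,\qquad d_\epsilon(v)=\infty\quad\text{otherwise}.
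\]
Note that $b(\epsilon)=d_\epsilon(1/2)$. For $A>1$, let
\[
\beta_A(\epsilon)=\sup_{y\in\R}\big\{y-A\|(y-d_\epsilon)^+\|_p\big\}.
\]
For a distribution $G$, let $R_G=G^{-1}-Q$, and set
\begin{equation}\label{eq:LU}
L(G)=\sup_{y}\big\{y-A\|(y-R_G)^+\|_p\big\},\qquad U(G)=\inf_{y}\big\{y+A\|(R_G-y)^+\|_p\big\}.
\end{equation}
Since $y-y'\le(y-R_G)^++(R_G-y')^+$, we have $L\le U$. Since $A>1$, we also have $L<\infty$ and $U>-\infty$. Let $T_A(G)$ be the point of $[L(G),U(G)]$ nearest to the median $G^{-1}(1/2)$.

We have the following characterization of the tradeoff.

\begin{thm}\label{thm:loc}
Let $A>1$ and $0<\epsilon<1/2$. Every estimator $T$ with $\AIF^*(T,p)\le A$ satisfies
\begin{equation}\label{eq:curve}
B(T,\epsilon)\ge\max\{b(\epsilon),\beta_A(\epsilon)\}.
\end{equation}
The estimator $T_A$ has $\AIF^*(T_A,p)\le A$ and attains equality for all $\epsilon$. The right side of \eqref{eq:curve} equals $b(\epsilon)$ for all $\epsilon$ if and only if $A\ge2^{1/p}$.
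\end{thm}

\begin{proof}
First, we prove \eqref{eq:curve}. The bound $b(\epsilon)$ was recalled in Section~\ref{sec:bias}. In $\beta_A(\epsilon)$ only $y>0$ needs to be considered. For such $y$, define the distribution function
\[
G(x)=\max\{(1-\epsilon)F_0(x),\,F_0(x-y)\}.
\]
Its quantile function is $Q+\min\{d_\epsilon,y\}$, so $W_p(G,F_y)=\|(y-d_\epsilon)^+\|_p$. Its density is $f_0(x-y)$ on the set where $F_0(x-y)>(1-\epsilon)F_0(x)$, and $(1-\epsilon)f_0(x)$ almost everywhere else. By log-concavity, $f_0(x-y)/f_0(x)$ is nondecreasing. On that set we therefore have
\[
\frac{f_0(x-y)}{f_0(x)}\ge\frac{F_0(x-y)}{F_0(x)}>1-\epsilon.
\]
Hence $G$ is an $\epsilon$-contamination of $F_0$, and
\[
y\le|T(G)|+|T(G)-y|\le B(T,\epsilon)+A\|(y-d_\epsilon)^+\|_p.
\]
Taking the supremum over $y$ gives \eqref{eq:curve}.

Next, we analyze $T_A$. Choosing $y=\theta$ in \eqref{eq:LU} gives
\[
\theta-A\,W_p(G,F_\theta)\le L(G)\le U(G)\le\theta+A\,W_p(G,F_\theta),
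\]
so $\AIF^*(T_A,p)\le A$. For the bias, translation equivariance lets us take $G=(1-\epsilon)F_0+\epsilon H$. Then
\begin{equation}\label{eq:RG}
-d_\epsilon(1-v)\le R_G(v)\le d_\epsilon(v).
\end{equation}
It follows that $L(G)\le\beta_A(\epsilon)$, $U(G)\ge-\beta_A(\epsilon)$ and $|G^{-1}(1/2)|\le b(\epsilon)$. Equality in \eqref{eq:curve} now follows from
\[
\min\{U(G),G^{-1}(1/2)\}\le T_A(G)\le\max\{L(G),G^{-1}(1/2)\}.
\]

Finally, we compare $\beta_A$ with $b$. As $\log F_0$ is concave and increasing, its inverse $x\mapsto Q(e^x)$ is convex. Hence $d_\epsilon$ is nondecreasing, and
\begin{equation}\label{eq:half}
d_\epsilon(v)\le b(\epsilon)\qquad\text{for }v\le1/2.
\end{equation}
Thus $\|(y-d_\epsilon)^+\|_p\ge2^{-1/p}(y-b(\epsilon))^+$, which gives $\beta_A\le b$ when $A\ge2^{1/p}$. If $A<2^{1/p}$, choose $\epsilon<1/2$ with $A(1-\epsilon)^{1/p}<1$. Since $\|(y-d_\epsilon)^+\|_p\le(1-\epsilon)^{1/p}y$ for $y>0$, we get $\beta_A(\epsilon)=\infty$.
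\end{proof}

At the threshold, the estimator \eqref{eq:three} is optimal for all $p$ at once, and in every dimension. In formulas, it is
\begin{equation}\label{eq:T3}
\med\{G^{-1}(1/2),\,T_1(G),\,T_2(G)\},\qquad T_1(G)=2\int_0^{1/2}R_G,\quad T_2(G)=2\int_{1/2}^1R_G.
\end{equation}

\begin{prop}\label{prop:multi}
Let $Z\in\R^m$ have i.i.d.\ coordinates with density $f_0$, and measure the bias in the $\ell_\infty$ norm. Let $\tv$ apply \eqref{eq:T3} to each coordinate. Then $\tv$ has the minimax bias $b(\epsilon)$ for all $\epsilon<1/2$, and $\AIF^*(\tv,p)=2^{1/p}m$ for all $p$. Every estimator whose bias is finite for all $\epsilon<1/2$ has $\AIF^*\ge2^{1/p}m$.
\end{prop}

\begin{proof}
Consider one coordinate, with true value $0$. Under contamination, \eqref{eq:RG} and \eqref{eq:half} give $T_1\le b(\epsilon)$ and $T_2\ge-b(\epsilon)$. So two of the three numbers in \eqref{eq:T3} are at most $b(\epsilon)$, and two are at least $-b(\epsilon)$. The bias is therefore at most $b(\epsilon)$. Huber's argument, applied to the first coordinate, shows that this is minimax.

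By H\"older's inequality, $T_1$ and $T_2$ are both within $2^{1/p}\|R_G\|_p$ of $0$, and hence so is \eqref{eq:T3}. If $\delta_k$ is the transport distance between the $k$th marginals of $G$ and $F_{\thetav}$, then $\sum_k\delta_k\le mW_p(G,F_{\thetav})$. Thus $\AIF^*(\tv,p)\le2^{1/p}m$.

For the lower bound, let $\mathbf 1=(1,\dots,1)^T$ and $G=(1-\epsilon)F_{\mathbf 0}+\epsilon F_{y\mathbf 1}$. As $y\to\infty$, an estimator with finite bias stays bounded at $G$, while $W_p(G,F_{y\mathbf 1})\le(1-\epsilon)^{1/p}y$. Hence $\AIF^*\ge m(1-\epsilon)^{-1/p}$. Now let $\epsilon\uparrow1/2$.
\end{proof}

\subsection{Given Sample Case}\label{sec:sample}

We now transfer bounds on $\AIF^*$ to the finite-sample quantity \eqref{eq:f}. The next statement also covers the location-scale model.

\begin{prop}\label{prop:sample}
Let $m=1$, and let $T$ and $V$ be estimators of $\uv^T\thetav$. Suppose that $\AIF^*(T,p)\le A$, and that $V$ is Fisher consistent and $A$-Lipschitz for $W_p$. Let $T^\tau$ be the point of $[T-\tau,T+\tau]$ nearest to $V$. If $2A\,W_p(F_{\Xv},F_{\thetav})\le\tau$, then
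\[
f(T^\tau,\Xv,p,\delta)\le A\delta\qquad\text{for all }\delta>0.
\]
\end{prop}

\begin{proof}
Let $G$ be the empirical distribution after an attack of size $\delta\ge0$, and let $v=V(F_{\Xv})$. Then $|T(G)-v|\le\tau+A\delta$. Hence $[T(G)-\tau,T(G)+\tau]$ meets the interval $[v-A\delta,v+A\delta]$. The latter interval contains $V(G)$, so it contains $T^\tau(G)$. Taking $\delta=0$ gives $T^\tau(F_{\Xv})=v$.
\end{proof}

In the location model we can take $V$ to be the sample mean. Since $W_p(F_{\Xv},F_{\thetav})\to0$ almost surely, we can let $\tau\to0$ slowly enough that the hypothesis holds with probability tending to one. The estimate changes by at most $\tau$. The bias bounds also hold for contaminated samples up to $o(1)$, because $L,U,T_1,T_2$ are Lipschitz and the quantiles of the clean part of the sample converge.

The same Hodges-type device (compare \cite{GJS}) explains the definition \eqref{eq:AIF}. Applied to the median, it gives an estimator that agrees with the mean near a typical clean sample, but only in a neighborhood that shrinks with $N$. Taking $\delta\downarrow0$ first would declare this estimator optimal. Definition \eqref{eq:AIF} excludes such artificial gains.

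\section{Joint Location-Scale Estimation}\label{sec:ls}

In this section, the scale is unknown. We first solve the tradeoff problem over all estimators. We then show that, for Gaussian data, an entire bias curve can be retained.

\subsection{Optimal AIF vs IF Tradeoff}

Let $m=1$. We assume only that $f_0$ is continuous and positive and that $\E|Z|^p<\infty$. For $\uv\in\R^2$ and $\xi>0$, define
\begin{equation}\label{eq:a}
a(\uv,\xi)=\inf\big\{\|\psi'\|_{L_{p'}(F_0)}:\ \psi\text{ satisfies \eqref{eq:mom} and }\psi\le\xi\big\}.
\end{equation}
Here $\psi$ is locally absolutely continuous and $F_0$-integrable, and $\inf\emptyset=\infty$. There is no lower bound on $\psi$.

\begin{thm}\label{thm:ls}
Suppose that some estimator of $\uv^T\thetav$ has sensitivity at most $\xi$. Then, over all estimators $T$ of $\uv^T\thetav$,
\begin{equation}\label{eq:main}
\inf_{\gamma(T)\le\xi}\AIF(T,p)=\inf_{\gamma(T)\le\xi}\AIF^*(T,p)=\max\{a(\uv,\xi),a(-\uv,\xi)\}.
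\end{equation}
For joint estimation with the bias measured in the $\ell_1$ norm, suppose that some estimator has sensitivity at most $\xi$. Then
\begin{equation}\label{eq:joint}
\inf_{\gamma(\tv)\le\xi}\AIF(\tv,p)=\inf_{\gamma(\tv)\le\xi}\AIF^*(\tv,p)=\max_{\sigmav\in\{-1,1\}^2}a(\sigmav,\xi).
\end{equation}
In the location model, \eqref{eq:main} holds with $\uv=1$ and the last equation in \eqref{eq:mom} deleted.
\end{thm}

\begin{proof}
See Appendix~\ref{app:ls}.
\end{proof}

An $M$-estimator must meet the upper and the lower bound with a single influence function. Theorem~\ref{thm:ls} says that a general estimator may use a different function for each bound, and that nothing more can be gained. This removes the divergence described in Section~\ref{sec:bias}.

\begin{prop}\label{prop:finite}
Suppose in addition that $f_0$ is symmetric and absolutely continuous, with $\int(1+|z|)|f_0'(z)|\di z<\infty$. Let $z_0=F_0^{-1}(3/4)$. There is an estimator $(T,S)$ of $(\mu,s)$ with finite $\AIF^*$ and
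\[
\gamma(T)\le\xi_1:=\frac{1}{2f_0(0)},\qquad\gamma(S)\le\xi_2:=\frac{1}{4z_0f_0(z_0)}.
\]
\end{prop}

The values $\xi_1$ and $\xi_2$ are the gross-error sensitivities of the median and of the normalized median absolute deviation. When the scale is known, \eqref{eq:a} has an explicit solution. It differs from \eqref{eq:BL} by the factor $F_0(z)$.

\begin{prop}\label{prop:explicit}
Consider the location model with $p=2$ and $f_0$ symmetric and log-concave. Let
\[
J(z)=\Big[\nu-\vartheta\,\frac{F_0(z)}{f_0(z)}\Big]^+,
\]
where $\nu,\vartheta>0$ satisfy $\E J(Z)=1$, and let $\xi=\int JF_0\di z$. Then $a(\pm1,\xi)^2=\E J(Z)^2$.
\end{prop}

\begin{proof}[Proofs of Propositions~\ref{prop:finite} and~\ref{prop:explicit}]
See Appendix~\ref{app:props}.
\end{proof}

\subsection{Retaining the Whole Bias Curve}\label{sec:gauss}

Now let $m$ be arbitrary and $F_{\thetav}=\mathcal N(\muv,s^2I_m)$. We measure the bias of an estimate of $\thetav=(\muv,s)$ in the $\ell_2$ norm, which is the norm used for the IF in \cite{BL}.

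Let $w(F,G)$ be the supremum, over unit vectors, of the $W_1$ distance between the one-dimensional projections of $F$ and $G$. Define
\[
\rho(G)=\min_{\thetav'}w(G,F_{\thetav'}),
\]
where zero scale is allowed, and let $\hat\thetav(G)$ be a minimizer. Given any estimator $\tv$ and a constant $K$, let $\tv^\sharp(G)$ be the point nearest to $\tv(G)$ in the Euclidean ball with center $\hat\thetav(G)$ and radius $K\rho(G)$. If $G$ has no first moment, then $\rho(G)=\infty$ and we set $\tv^\sharp(G)=\tv(G)$.

\begin{thm}\label{thm:gauss}
There is an absolute constant $K$ such that, for every $m$ and every estimator $\tv$,
\[
B(\tv^\sharp,\epsilon)\le B(\tv,\epsilon)\quad\text{for all }\epsilon,\qquad
\|\tv^\sharp(G)-\thetav\|_2\le2K\,w(G,F_{\thetav})\quad\text{for all }G,\thetav.
\]
In particular, $\AIF^*(\tv^\sharp,p)\le3Km$ if $p\ge2$ or $m=1$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:gauss}.
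\end{proof}

Recall that every estimator has $\AIF\ge m$. In this model, therefore, no attainable requirement on the maximum bias costs more than a constant factor in the AIF.

\section{Numerical Examples}\label{sec:num}

In this section, we take $p=2$ and the Laplace density $f_0(z)=e^{-|z|}/2$, which is the example of \cite{BL}. The median has sensitivity $1$. Decimal values are numerical evaluations of the stated formulas.

\subsection{Known Scale}

The $M$-estimator \eqref{eq:BL} has $\psi'(z)\propto[e^\alpha-e^{|z|}]^+$ for some $\alpha>0$, and
\[
\xi=\frac{1+(\alpha-1)e^\alpha}{e^\alpha-1-\alpha},\qquad
\AIF^2=\frac{e^{2\alpha}-2\alpha e^\alpha-1}{(e^\alpha-1-\alpha)^2}.
\]
Hence $\AIF\sim\frac23(\xi-1)^{-1/2}$ as $\xi\downarrow1$. In Proposition~\ref{prop:explicit}, we have $J(z)\propto[e^\alpha-e^{\max\{z,0\}}]^+$, so the optimum over all estimators is given by
\[
\xi=\frac{1+(\alpha-1)e^\alpha+\alpha/2}{e^\alpha-1-\alpha/2},\qquad
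\AIF^2=\frac{e^\alpha(e^\alpha-1-\alpha)}{(e^\alpha-1-\alpha/2)^2}.
\]
As $\xi\downarrow1$, this AIF tends to $\sqrt2$, which is attained in \eqref{eq:a} at $\xi=1$ by $\psi'=2\cdot\mathbb I(z<0)$. Thus, for Laplace noise, the factor $\sqrt2$ in Theorem~\ref{thm:loc} is necessary even against small attacks. The two curves compare as follows.

\begin{center}
\begin{tabular}{l|ccccc}
Sensitivity $\xi$ & $1$ & $1.01$ & $1.1$ & $1.5$ & $2$\\\hline
AIF of the $M$-estimator \eqref{eq:BL} & $\infty$ & $6.7$ & $2.26$ & $1.27$ & $1.10$\\
Optimal AIF over all estimators & $1.41$ & $1.34$ & $1.21$ & $1.08$ & $1.04$
\end{tabular}
\end{center}

For Gaussian noise, Proposition~\ref{prop:explicit} gives an optimal AIF of about $1.08$ at the sensitivity $\sqrt{\pi/2}$ of the median.

\subsection{Unknown Scale}

The $M$-estimator curve for the location component is unchanged when the scale is unknown. We compute the optimum over all estimators at its endpoint $\xi=1$.

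Let $\psi$ be feasible for $a((1,0)^T,1)$. Then $g=1-\psi\ge0$ satisfies $\E g(Z)=1$ and, by integration by parts, $\E[g(Z)\operatorname{sign}Z]=-1$. Hence $g=0$ on $[0,\infty)$. With $h(y)=g(-y)$, we must minimize $\frac12\int_0^\infty h'^2e^{-y}\di y$ subject to
\[
h\ge0,\qquad h(0)=0,\qquad\int_0^\infty h'e^{-y}\di y=2,\qquad\int_0^\infty yh'e^{-y}\di y=0.
\]
Let $J(y)=\kappa(\alpha-y)-1+e^{y-\alpha}$ on $[0,\alpha]$ and $J=0$ beyond. The conditions $\int J=0$ and $\int yJe^{-y}=0$ read
\[
\kappa=\frac{2(\alpha-1+e^{-\alpha})}{\alpha^2}=\frac{e^\alpha-1-\alpha-\alpha^2/2}{(\alpha-2)e^\alpha+\alpha+2},
\]
and they hold for $\alpha\approx3.264$ and $\kappa\approx0.432$. The function $J$ is first positive and then negative, so a multiple of its primitive is feasible.

To see that it is optimal, write $Je^{-y}=(\kappa\alpha-1-\kappa y)e^{-y}+k(y)$. The function $k$ is positive, constant on $[0,\alpha]$ and decreasing afterward. Every feasible $h$ therefore satisfies $\int Jh'e^{-y}\ge2(\kappa\alpha-1)$, with equality for our candidate. The Cauchy--Schwarz inequality gives optimality. By symmetry, the value is the same for $\uv=(-1,0)^T$. The optimal AIF is thus
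\[
\Big(\frac{2(\kappa\alpha-1)}{\int_0^\alpha Je^{-y}\di y}\Big)^{1/2}\approx2.28,
\]
whereas no $M$-estimator with this sensitivity has a finite AIF.

\section{Conclusion}\label{sec:con}

We have shown that minimax bias is compatible with adversarial robustness. For log-concave location models we have found the exact tradeoff at every contamination level, and the price of the minimax bias curve is the factor $2^{1/p}$. For joint location-scale estimation we have reduced the tradeoff over all estimators to a one-sided variational problem, which improves on the optimal $M$-estimators by an unbounded factor. When the bias of a vector parameter is measured in the Euclidean norm, we have shown that the price is bounded for Gaussian data, but its exact value remains open.

\appendix

\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

Since $\|\mathbf x\|_1=\max\{|x_1+x_2|,|x_1-x_2|\}$ on $\R^2$, \eqref{eq:joint} follows from \eqref{eq:main} applied to $\mu+s$ and $\mu-s$. We prove \eqref{eq:main}. For the location model, set $h_2=0$ below and omit the last equation of \eqref{eq:mom} throughout.

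\subsection*{Lower bound}

Let $\gamma(T)\le\xi$ and $\AIF(T,p)\le A<\infty$. Put $\thetav_0=(0,1)^T$. Fix $\hv\in\R^2$ and a compactly supported $C^1$ function $k$, and let $e=\max_z k'(z)/f_0(z)\ge0$.

For small $\eta>0$, $G_\eta=F_0-\eta k$ is a distribution function with density $f_0-\eta k'\ge(1-\eta e)f_0$. It is thus an $\eta e$-contamination of $F_0$, and
\[
|T(G_\eta)-\uv^T\thetav_0|\le\eta\xi e+o(\eta).
\]
The point $x_\eta(z)=G_\eta^{-1}(F_0(z))$ solves $F_0(x)-F_0(z)=\eta k(x)$. It equals $z$ outside a compact interval containing the support of $k$. As $f_0$ is continuous and positive, $x_\eta(z)=z+\eta k(z)/f_0(z)+o(\eta)$ uniformly in $z$. Coupling $x_\eta(Z)$ with $Z+\eta(h_1+h_2Z)$, we obtain
\[
|T(G_\eta)-\uv^T(\thetav_0+\eta\hv)|\le\eta A\,\|h_1+h_2z-k/f_0\|_{L_p(F_0)}+o(\eta).
\]
Combining the two bounds and letting $\eta\downarrow0$ gives
\begin{equation}\label{eq:two}
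\uv^T\hv\le\xi\max_z\frac{k'(z)}{f_0(z)}+A\,\|h_1+h_2z-k/f_0\|_{L_p(F_0)}.
\end{equation}

On $C_0(\R)\times L_p(F_0)$, consider the sublinear functional $P(r_1,r_2)=\xi\sup r_1+A\|r_2\|_{L_p(F_0)}$. The linear map $(k,\hv)\mapsto(k'/f_0,\ h_1+h_2z-k/f_0)$ is injective. By \eqref{eq:two}, $\uv^T\hv$ defines a linear functional on its range that is dominated by $P$. Extend it by the Hahn--Banach theorem. The extension is nonpositive at $(r_1,0)$ when $r_1\le0$. By the Riesz representation theorems, there are a nonnegative measure $\lambda$ of mass at most $\xi$ and a function $J$ with $\|J\|_{L_{p'}(F_0)}\le A$ such that, for all $k$ and $\hv$,
\[
\uv^T\hv=\int\frac{k'}{f_0}\di\lambda+\E[J(Z)(h_1+h_2Z)]-\int Jk\di z.
\]
Taking $k=0$ gives $\E J(Z)=u_1$ and $\E ZJ(Z)=u_2$. Taking $\hv=0$ shows that the measure $\lambda/f_0$ has distributional derivative $-J$. Hence $\di\lambda=gf_0\di z$, where $g\ge0$ is locally absolutely continuous, $g'=-J$ and $\E g(Z)\le\xi$.

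The function $\psi=\E g(Z)-g$ is feasible in \eqref{eq:a}, so $a(\uv,\xi)\le A$. The same argument for $-T$ gives $a(-\uv,\xi)\le A$.

\subsection*{Upper bound}

Let $A>\max\{a(\uv,\xi),a(-\uv,\xi)\}$, and choose $\psi$ feasible for $a(\uv,\xi)$ with $\|\psi'\|_{L_{p'}(F_0)}<A$.

We first construct functions $\psi_n$ that satisfy \eqref{eq:mom}, have continuous and compactly supported derivatives, and obey
\[
\psi_n\le\xi+1/n,\qquad\|\psi_n'\|_{L_{p'}(F_0)}\le A.
\]
Truncate $\psi$ from below at a low level, extend it by constants outside a large interval, and mollify. These steps preserve the bound $\psi\le\xi$. They change the three moments in \eqref{eq:mom}, and increase the norm of the derivative, by arbitrarily small amounts. To restore the moments exactly, add a small element of a fixed three-dimensional space. This space is spanned by the constant $1$ and by two smooth functions whose derivatives are nonnegative bumps on disjoint intervals.

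Next, we turn $\psi_n$ into the $L$-estimator
\[
\Lambda_n(G)=\int_0^1\psi_n'(F_0^{-1}(v))\,G^{-1}(v)\di v.
\]
By \eqref{eq:mom}, replacing the data $x$ by $\mu+sx$ changes $\Lambda_n$ to $u_1\mu+s\Lambda_n$, and $\Lambda_n(F_{\thetav})=\uv^T\thetav$. By H\"older's inequality, $\Lambda_n$ is $A$-Lipschitz for $W_p$.

Its response to contamination is the standard one. Let $\Psi(v)=\int_0^v\psi_n'\circ F_0^{-1}$ and $G=(1-\epsilon)F_0+\epsilon H$. The derivative $\Psi'$ is continuous with compact support in $(0,1)$, and $|G-F_0|\le\epsilon$. By Fubini's theorem and a first-order expansion, uniformly in $H$,
\[
\Lambda_n(G)-\Lambda_n(F_0)=\int[\Psi(F_0)-\Psi(G)]\di x=-\epsilon\int\psi_n'\,(H-F_0)\di x+o(\epsilon)=\epsilon\int\psi_n\di H+o(\epsilon).
\]
Here the first integrand vanishes outside a fixed compact interval when $\epsilon$ is small.

Now let $V_1=\inf_n\Lambda_n$. Then $|V_1(G)-\uv^T\thetav|\le A\,W_p(G,F_{\thetav})$ for all $G$. On $\epsilon$-contaminations of $F_{\thetav}$, we have $V_1-\uv^T\thetav\le s(\xi\epsilon+o(\epsilon))$. The same construction for $-\uv$, followed by a change of sign, gives $V_2$. It has the same adversarial bound, and $V_2-\uv^T\thetav\ge-s(\xi\epsilon+o(\epsilon))$ under contamination.

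Let $V_0$ be any estimator with $\gamma(V_0)\le\xi$, and set
\[
T=\med\{V_0,V_1,V_2\}.
\]
This is finite, since $V_1<\infty$ and $V_2>-\infty$. It lies between $V_1$ and $V_2$, so $\AIF^*(T,p)\le A$. Moreover, $\min\{V_0,V_2\}\le T\le\max\{V_0,V_1\}$, so $\gamma(T)\le\xi$.\qed

\section{Proofs of Propositions~\ref{prop:finite} and~\ref{prop:explicit}}\label{app:props}

\subsection*{Proposition~\ref{prop:finite}}

We first check that the two sensitivities are attainable. For $G=(1-\epsilon)F_0+\epsilon H$, uniformly in $H$,
\[
G^{-1}(v)-F_0^{-1}(v)=\epsilon\,\frac{v-c_v}{f_0(F_0^{-1}(v))}+o(\epsilon),
\]
where $c_v$ lies between the left and right limits of $H$ at $G^{-1}(v)$. For small $\epsilon$, we have $0\le c_{3/4}-c_{1/4}\le1$. Hence the median has sensitivity at most $\xi_1$, and the interquartile range divided by $2z_0$ has sensitivity at most $\xi_2$. By Theorem~\ref{thm:ls}, it remains to show that four values of $a$ are finite.

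Let $\mathbf r=(f_0,f_0',(zf_0)')$, which is integrable, and let $O\subset\R$ be open. We claim that some smooth $g\ge0$ with compact support in $O$ has $\int g\mathbf r=\int_O\mathbf r$. The vectors $\int g\mathbf r$ form a convex cone in $\R^3$. If $\int_O\mathbf r$ were outside it, proper separation would give a vector $\mathbf c$ with
\[
\int_O\mathbf c^T\mathbf r\le0\le\int g\,\mathbf c^T\mathbf r\qquad\text{for all such }g,
\]
where not all these integrals vanish. The second inequality gives $\mathbf c^T\mathbf r\ge0$ a.e.\ on $O$. The first then gives $\mathbf c^T\mathbf r=0$ a.e.\ on $O$, a contradiction.

Apply the claim to the following sets, each of probability $1/2$, and put $\psi=\xi(1-2g)$:
\[
\begin{array}{c|cccc}
O&\{z<0\}&\{z>0\}&\{|z|<z_0\}&\{|z|>z_0\}\\\hline
\uv^T&(1,0)&(-1,0)&(0,1)&(0,-1)\\
\xi&\xi_1&\xi_1&\xi_2&\xi_2
\end{array}
\]
Then $\psi\le\xi$ and $\E\psi(Z)=0$. Integration by parts gives $\E\psi'(Z)=2\xi\int_Of_0'=u_1$ and $\E Z\psi'(Z)=2\xi\int_O(zf_0)'=u_2$. As $\psi'$ is bounded, $a(\uv,\xi)<\infty$ in each case.\qed

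\subsection*{Proposition~\ref{prop:explicit}}

The primitive of $J$ with mean zero is nondecreasing, and its supremum is $\int JF_0=\xi$. It is therefore feasible. Also, $\E J(Z)^2=\nu-\vartheta\xi$.

Let $k=\min\{\nu f_0,\vartheta F_0\}$, so that $Jf_0=\nu f_0-k$. Where $\nu f_0<\vartheta F_0$, log-concavity of $F_0$ gives $\nu f_0'\le\nu f_0^2/F_0\le\vartheta f_0$. Hence $k'\le\vartheta f_0$ almost everywhere. Take a feasible $\psi$ and its approximations $\psi_n\le\xi+1/n$ from Appendix~\ref{app:ls}. Since $k$ vanishes at $\pm\infty$,
\[
\E[J(Z)\psi_n'(Z)]=\nu-\int k\psi_n'=\nu-\int k'\,\Big(\xi+\frac1n-\psi_n\Big)\ge\nu-\vartheta\Big(\xi+\frac1n\Big).
\]
The Cauchy--Schwarz inequality now gives $a(1,\xi)^2\ge\E J(Z)^2$. By symmetry, $a(-1,\xi)=a(1,\xi)$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

The key fact is that contamination can imitate another Gaussian only within a distance strictly smaller than the minimax bias.

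\begin{lem}\label{lem:cross}
There is an absolute constant $c$ with the following property. If $G=(1-\epsilon)F_{\thetav}+\epsilon H$ with $0\le\epsilon\le1/2$, then for every $\thetav'=(\muv',s')$ with $s'\ge0$,
\[
\|\thetav'-\thetav\|_2\le\frac65\,\frac{s\epsilon}{1-\epsilon}+c\,w(G,F_{\thetav'}).
\]
\end{lem}

\begin{proof}
Project onto a unit vector parallel to $\muv'-\muv$, then translate and rescale. We may thus assume $m=1$ and $\thetav=(0,1)^T$. Write $\thetav'=\thetav+r\uv$ with $\|\uv\|_2=1$ and $r\ge0$, and let $\delta=W_1(G,F_{\thetav'})$.

First, suppose $r\ge40$. Then $F_{\thetav'}$ gives mass at most $1/5$ to $[-r/20,r/20]$. If $s'\ge r/5$, this follows because its density is at most $2/r$. Otherwise $|\mu'|\ge0.97r$, and it follows from Chebyshev's inequality. On the other hand, $G([-1,1])\ge1/3$. So a mass of at least $2/15$ must move by at least $r/20-1\ge r/40$, and $r\le300\delta$.

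It remains to treat the compact set $\mathcal P=\{(\uv,r):\|\uv\|_2=1,\ 0\le r\le40,\ 1+ru_2\ge0\}$. For a smooth $g\ge1$ that equals $1$ outside a compact set, define
\[
\Gamma_g(\uv,r)=\frac1r\Big(\frac{\E g(Z)}{\E g(Z+r(u_1+u_2Z))}-1\Big).
\]
This extends continuously to $\mathcal P$. Gaussian integration by parts gives
\[
\Gamma_g(\uv,0)=\frac{\E[g(Z)(u_2-u_1Z-u_2Z^2)]}{\E g(Z)}.
\]
We claim that at each point of $\mathcal P$ some $g$ has $\Gamma_g>5/6$. For $u_2>0$, let
\[
M=u_2+\frac{u_1^2}{4u_2}=\frac{1+3u_2^2}{4u_2}\ge\frac{\sqrt3}{2}>\frac56.
\]
If $r=0$, the supremum of $u_2-u_1z-u_2z^2$ is $M$ when $u_2>0$, and is infinite otherwise. If $r>0$ and $u_2>0$, then $s'>1$, and the supremum of the density ratio $\mathrm dF_{\thetav}/\mathrm dF_{\thetav'}$ is
\[
s'\exp\Big(\frac{\mu'^2}{2(s'^2-1)}\Big)\ge s'+\frac{\mu'^2}{4(s'-1)}=1+rM.
\]
If $r>0$ and $u_2\le0$, this ratio is unbounded, or $F_{\thetav'}$ is a point mass. In every case, the claim follows by taking $g-1$ to be a tall and narrow bump at a suitable point.

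By compactness, finitely many functions $g$ suffice for all of $\mathcal P$. Let $C$ bound their Lipschitz constants. For the given $(\uv,r)$, choose one of them with $\Gamma_g>5/6$, and let $x=\int g\di F_{\thetav'}\ge1$. Then
\[
(1-\epsilon)\Big(1+\frac{5r}{6}\Big)x\le(1-\epsilon)\E g(Z)\le\int g\di G\le x+C\delta.
\]
Hence $5r/6\le\epsilon/(1-\epsilon)+2C\delta$, and the lemma holds with $c=\max\{300,12C/5\}$.
\end{proof}

We now prove the theorem with $K=50c$. The case $\epsilon=0$ of the lemma gives $\|\thetav'-\thetav\|_2\le c\,w(F_{\thetav},F_{\thetav'})$. So, when $G$ has a first moment, the continuous function $\thetav'\mapsto w(G,F_{\thetav'})$ is coercive and $\hat\thetav$ exists. Moreover, $\|\hat\thetav-\thetav\|_2\le2c\,w(G,F_{\thetav})$, and therefore
\[
\|\tv^\sharp(G)-\thetav\|_2\le(2c+K)\,w(G,F_{\thetav})\le2K\,w(G,F_{\thetav}).
\]
If $p\ge2$ or $m=1$, then $w\le\sqrt m\,W_p$. Since $\|\cdot\|_1\le\sqrt{m+1}\,\|\cdot\|_2$, the bound on $\AIF^*$ follows.

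For $\epsilon\ge1/2$, every estimator has infinite bias. Let $\epsilon<1/2$ and $G=(1-\epsilon)F_{\thetav}+\epsilon H$, and put
\[
R=\max\Big\{\|\tv(G)-\thetav\|_2,\ \frac54\,\frac{s\epsilon}{1-\epsilon}\Big\}.
\]
We show that $\|\tv^\sharp(G)-\thetav\|_2\le R$. This is clear if $\tv^\sharp(G)=\tv(G)$. Otherwise, Lemma~\ref{lem:cross} gives $\|\hat\thetav-\thetav\|_2\le0.96R+c\rho(G)$, and hence
\[
50c\rho(G)<\|\tv(G)-\hat\thetav\|_2\le1.96R+c\rho(G).
\]
So $c\rho(G)<0.04R$ and $\|\hat\thetav-\thetav\|_2\le R$. As $\tv^\sharp(G)$ lies on the segment from $\hat\thetav$ to $\tv(G)$, it is also within $R$ of $\thetav$.

Finally, Huber's bound \eqref{eq:b}, applied to the first coordinate, gives
\[
B(\tv,\epsilon)\ge\Phi^{-1}\Big(\frac12+\frac{\epsilon}{2(1-\epsilon)}\Big)\ge\sqrt{\frac\pi2}\,\frac{\epsilon}{1-\epsilon}\ge\frac54\,\frac{\epsilon}{1-\epsilon},
\]
where $\Phi$ is the standard normal distribution function. Thus $R\le sB(\tv,\epsilon)$, which proves $B(\tv^\sharp,\epsilon)\le B(\tv,\epsilon)$.\qed

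\end{document}
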